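# The Ring Star Problem on Random Points: Ring Size and Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ring Star Problem on $n$ uniform random points of the unit square, with Euclidean assignment costs, ring edges that are $M$ times as expensive, and no fixed costs. The ratio $M$ is large but fixed, and $n$ tends to infinity. We prove that, with probability tending to one, every optimal ring visits a fraction $\Theta(M^{-2/3}(\log M)^{1/6})$ of the points. In the same regime, the optimal cost divided by $\sqrt n$ equals $\sqrt M$ up to an error that vanishes as $M$ grows. For the linear relaxation defined by the degree, assignment and connectivity constraints of Labbé, Laporte, Rodríguez Martín and Salazar González, the corresponding value is $\sqrt M-\Theta(1)$. The relative integrality gap of this relaxation therefore has the exact order $M^{-1/2}$.

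**Keywords:** median cycle; probabilistic analysis; integrality gap

## 1. INTRODUCTION

A two-level network may consist of an expensive ring through a few hubs, together with cheap direct links from the other users to those hubs. The number of hubs is then an outcome of the optimization. Even when hubs are free, visiting more of them forces the ring to make detours, and visiting fewer of them lengthens the access links.

The *Ring Star Problem* (RSP) models this choice. Let $V$ be a set of $n$ points of the plane, called vertices, let $v_1\in V$ be the root, and let $M>0$. A *ring* is a cycle through $v_1$ and at least two other vertices. Its cost is $M$ times its Euclidean length, plus the sum of the distances from all vertices to their nearest ring vertex. We write $z^*$ for the minimum cost and $p^*$ for the fraction of the vertices on an optimal ring.

Labbé et al. [10] gave a mixed-integer formulation and a branch-and-cut algorithm for the RSP. Up to rounding, their Class II instances are those just described, with $V$ uniform in a square. For $M=3/7,\ 1,\ 7/3$ and $9$, they report average values of $p^*$ near 100%, 79%, 47% and 17%. Their lower bounds are tightest for the largest $M$. These experiments suggest two questions: by what law does $p^*$ decrease, and does the linear relaxation become exact as the ring becomes expensive?

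Several related results are known. Jevtić and Steele [9] extended the limit theorem of Beardwood et al. [3] to minimum spanning caterpillars, in which the ring is replaced by a path. With continuous demand and freely located facilities, the leading term of the cost was studied by Mosconi and Tilli [12] and by Carlsson and Jia [5]. Their results suggest $z^*\approx\sqrt{Mn}$, and we borrow from this literature the comparison between the length of a curve and the area of its neighborhood. Regarding relaxations on random points, Ahn et al. [1] found a limiting relative gap of about 0.3% for the planar $k$-median problem in an intermediate range of $k$. Frieze and Pegden [7] proved that the Held–Karp relaxation also has a positive limiting gap. We know of no earlier result on the order of $p^*$ or of the gap for the random RSP.

We answer both questions. Let $V$ consist of $n$ independent uniform points of $[0,1]^2$, with any choice of root. Let $z_{LP}$ be the value of relaxation (1)–(5) below.

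**Theorem 1.1.** *There are absolute constants $c,C,M_0>0$ such that, for each fixed $M\ge M_0$, with probability tending to one as $n\to\infty$, every optimal ring satisfies*
$$c\,M^{-2/3}(\log M)^{1/6}\le p^*\le C\,M^{-2/3}(\log M)^{1/6}.$$

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for each $\varepsilon>0$ and each fixed $M\ge M_0(\varepsilon)$, with probability tending to one as $n\to\infty$,*
$$\Big|\frac{z^*}{\sqrt n}-\sqrt M\Big|\le\varepsilon\qquad\text{and}\qquad \sqrt M-C\le\frac{z_{LP}}{\sqrt n}\le\sqrt M-c .$$
*In particular, $(z^*-z_{LP})/z^*=\Theta(M^{-1/2})$ in this regime.*

Theorem 1.1 concerns exact optima, and its proof uses the deletion and insertion of single vertices. The gap in Theorem 1.2 arises because a fractional solution can profit to first order from local fluctuations of the demand, whereas a good ring is too rigid to do so.

Section 2 presents the formulation and the random model. Upper and lower bounds on the cost are derived in Sections 3 and 4, and together they prove Theorem 1.2. Section 5 proves Theorem 1.1, and Section 6 concludes. One geometric lemma is proved in the Appendix.

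## 2. MATHEMATICAL MODEL

Let $x_e$ represent the use of edge $e$ in the ring, and $y_{pq}$ the assignment of $p$ to $q$. For $S\subset V$, let $x(\delta(S))$ be the total value of the edges leaving $S$. The linear relaxation of the model in [10] is
$$\text{minimize}\quad M\sum_e|e|\,x_e+\sum_{p,q}|p-q|\,y_{pq}\tag{1}$$
subject to
$$x(\delta(p))=2y_{pp}\qquad\text{for all }p\in V,\tag{2}$$
$$\sum_q y_{pq}=1\qquad\text{for all }p\in V,\tag{3}$$
$$x(\delta(S))\ge2\sum_{q\in S}y_{pq}\qquad\text{for all }S\subseteq V\setminus\{v_1\},\ p\in S,\tag{4}$$
$$0\le x\le1,\qquad y\ge0,\qquad y_{v_1v_1}=1.\tag{5}$$

### Scaling

We enlarge the square to $Q=[0,\sqrt A]^2$, where $A=n/M$, and divide the objective by $M$. A ring now costs its length plus $1/M$ times the sum of the assignment distances. The new optimal values $F^*$ and $F_{LP}$ are related to the old ones by $z=\sqrt{Mn}\,F/A$.

We take $V=\Pi\cap Q$, where $\Pi$ is a Poisson process of intensity $M$ in the plane. *With high probability* (w.h.p.) means with probability $1-O_M(1/n)$. Since $V$ has exactly $n$ points with probability $\Theta(n^{-1/2})$, conditioning on this event transfers our results to the original model.

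Throughout, $M$ is large and $n$ is large in terms of $M$. Constants are absolute unless stated otherwise. We put
$$\Lambda=\log M,\qquad\sigma=M^{-1/2},\qquad\eta=M^{-0.24}.$$
For a planar set $B$, let $|B|$ be its area and $B^r$ its $r$-neighborhood, and define
$$\xi_B(f)=\frac1M\sum_{p\in\Pi\cap B}f(p)-\int_Bf .$$
The subscript is omitted when $B$ is the plane.

We often sum, over the squares of a fixed grid in $Q$, translates of a square-integrable function of $\Pi$ that depends only on a bounded region. Such a *local sum* has variance $O_M(A)$. It is therefore w.h.p. within $M^{-6}A$ of its mean.

### Regular Cells

Let $\mathcal S$ be the class of planar sets defined by at most six polynomial inequalities of degree at most two. It has finite Vapnik–Chervonenkis dimension. We use two standard results.

First, for $N$ independent points with law $P$, with probability at least $1-\delta$, every $S\in\mathcal S$ contains $NP(S)+O(\sqrt{NP(S)t}+t)$ points, where $t=\log((N+2)/\delta)$ [4, Theorem 5.1].

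Second, let $\mathcal G$ be a class of functions bounded by 2 on a bounded set $B$. Suppose that its covering number at scale $t$ is at most $N(t)$ in $L^2(P)$, for every probability $P$. Then
$$\Big(\mathbb E\sup_{f\in\mathcal G}\xi_B(f)^2\Big)^{1/2}\le C\sigma|B|^{1/2}\int_0^2\sqrt{1+\log N(t)}\,dt.\tag{6}$$
This follows from [13, Theorem 2.14.1] by conditioning on the number of points. For the indicators of sets in $\mathcal S$, the integral is bounded [13, Theorem 2.6.7].

A *cell* is a square of the integer grid. It is *regular* if the disc of radius 20 about its center lies in $Q$ and every $S\in\mathcal S$ inside this disc satisfies
$$\big|\#(V\cap S)-M|S|\big|\le\Lambda^2\big(1+\sqrt{M|S|}\big).\tag{7}$$
A point is regular if its cell is regular.

**Lemma 2.1.** *W.h.p., at most $M^{-5}A$ cells meeting $Q$ are irregular, and they contain at most $M^{-5}A$ vertices. These vertices and the root lie on a path of length $O(M^{-2}A)$. Moreover, every 1-Lipschitz function $f$ with values in $[0,2]$ satisfies*
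$$|\xi_T(f)|\le\eta\ \text{ for each regular cell }T,\qquad|\xi_Q(f)|\le2\eta A.\tag{8}$$

**Proof.** By the first result above and the Poisson tail bound, a cell away from the boundary is irregular with probability at most $M^{-20}$. By Cauchy–Schwarz, its expected number of irregular vertices is $O(M^{-9})$. Both counts are local sums, apart from $O(\sqrt A)$ boundary cells. Any $N$ points of $Q$ lie on a path of length $O(\sqrt{AN})$ [6], which gives the second claim.

For (8), divide $T$ into $\lceil M^{1/4}\rceil^2$ equal squares, replace $f$ by a constant on each, and apply (7). The total error is $O(\Lambda^2M^{-1/4})\le\eta$. Irregular cells contribute $O(M^{-5}A)$ to $\xi_Q(f)$. ∎

We assume these conclusions from now on. We also use the elementary inequality
$$|w+z|\le|w|+\frac{\langle w,z\rangle}{|w|}+\frac{|z|^2}{2|w|}.\tag{9}$$

## 3. UPPER BOUNDS ON THE COST

A *strand* of *height* $y_0$ is the graph $\gamma$ of a $C^2$ function $g:\mathbb R\to\mathbb R$ with $|g-y_0|,|g'|,|g''|\le1/4$. Let $|\gamma|$ be its length over $[0,\sqrt A]$, and let $d_\gamma(p)$ be its distance from $p$. If $d_\gamma(p)\le1$, the function $t\mapsto|p-(t,g(t))|^2$ has second derivative in $[1,3]$. In particular, normal coordinates are one-to-one within distance 1 of $\gamma$.

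Put $\lambda=M^{-0.3}$. For each integer $j$ with $\lambda\le3j\lambda\le\sqrt A-\lambda$, consider the box
$$\{(t,y):|t-3j\lambda|\le\lambda,\ |y-g(t)|\le\lambda^2\}.$$
The *chain* of $\gamma$ consists of the leftmost vertex of each nonempty box, in left-to-right order.

**Lemma 3.1.** *The path from $(0,g(0))$ to $(\sqrt A,g(\sqrt A))$ through the chain has length at most $|\gamma|+O(\lambda^2\sqrt A)$. If $p$ is regular and $r=d_\gamma(p)\le1$, the chain has a vertex within distance $r+O(\lambda^2/(r+\lambda))$ of $p$.*

**Proof.** Add a point of $\gamma$ in each empty box, which cannot shorten the path. Write the points as $G_j+(0,h_j)$, with $G_j\in\gamma$ and $|h_j|\le\lambda^2$. The chord $G_jG_{j+1}$ has length $\Theta(\lambda)$. Let $\alpha_j$ be its inclination. By (9), the corresponding link exceeds the chord by at most $(h_{j+1}-h_j)\sin\alpha_j+O(\lambda^3)$. Since $\alpha_{j+1}-\alpha_j=O(\lambda)$, summation by parts proves the first claim.

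Each box contains a parallelogram of area $2\lambda^3=2M^{-0.9}$, so the boxes near $p$ are nonempty by (7). For the box closest to the projection of $p$, we have $|p-G_j|^2\le r^2+O(\lambda^2)$. This proves the second claim. ∎

**Proposition 3.1.** *W.h.p., $F^*\le A+O(M^{-0.6}\Lambda A)$.*

**Proof.** Take the horizontal lines meeting $Q$ with heights in $t+2\mathbb Z$, where $t$ is uniform in $[0,2)$. Join their chains alternately at the right and left sides of $Q$. Append the path of Lemma 2.1, close the tour, and shortcut repeated vertices.

The length is at most $A/2+O(\lambda^2A)$. The distance from a regular vertex to the nearest line is uniform in $[0,1]$, so its average assignment distance is at most $1/2+O(\lambda^2\Lambda)$. Some $t$ therefore gives the required cost. ∎

The next construction adds bumps to a fractional family of lines. The bumps change neither the total length nor the amount of ring within distance 1 of any point, but they bring the ring closer to local excesses of demand.

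**Proposition 3.2.** *W.h.p., $F_{LP}\le(1-c\sigma)A$ for an absolute constant $c>0$.*

**Proof.** *Step 1 (Two bumps).* Let $g_1\ne0$ be a $C^2$ function supported in $[-1,1]$ whose graph is a strand of height 0. Let $g_2$ be a small positive multiple of $g_1$. For the graph $\gamma_i$ of $g_i$, with arc length $s$ and inclination $\alpha$, set
$$\Delta_i=\int(1-\cos\alpha)\,ds,\qquad J_i=\int\sin^2\alpha\,ds .$$
Thus $\Delta_i$ is the excess length of the bump. We have $J_1/\Delta_1<2$, while $J_2/\Delta_2\to2$ as the multiple tends to zero. Fix $g_2$ so that the two ratios differ.

Let $\gamma_0$ be the horizontal axis. For an even function $\phi$ vanishing outside $(-1,1)$, put $H_i^\phi=\phi(d_{\gamma_i})-\phi(d_{\gamma_0})$. This function is supported in $[-2,2]^2$. Write $b_i=H_i^\phi$ for $\phi=1$ on $(-1,1)$, and $e_i=H_i^\phi$ for $\phi(r)=1-2|r|$ on $(-1,1)$. For the latter choice, $\int\phi=0$ and $\int r^2\phi=-1/3$.

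In normal coordinates $(s,r)$, the area element is $(1-r\alpha')\,dr\,ds$ and the ordinate is $y=g_i+r\cos\alpha$. Using $\int\alpha'\cos\alpha\,ds=0$ and $\int g_i\alpha'\cos\alpha\,ds=-J_i$, we obtain
$$\int b_i=2\Delta_i,\qquad\int e_i=\int y\,e_i=0,\qquad\int y^2e_i=-\tfrac13(\Delta_i+J_i).$$
Let $\psi=e_1*b_2-e_2*b_1$, where $*$ denotes convolution. Then $\psi$ is bounded, is supported in $[-4,4]^2$, and has integral zero. It is not identically zero, because
$$\int y^2\psi=\tfrac23(J_2\Delta_1-J_1\Delta_2)\ne0 .$$

*Step 2 (A measure on strands).* At each $z\in10\mathbb Z^2$ with $z+[-5,5]^2\subseteq Q$, place a mass $\pm1$ having the sign of $\xi(\psi(\cdot-z))$. Call the resulting signed measure $\chi$, and define
$$\mu_1=\frac{1+b_2*\chi}{100},\qquad\mu_2=\frac{1-b_1*\chi}{100},\qquad\beta=\frac12-\frac{\Delta_1+\Delta_2}{100}.$$
Note that $0\le\mu_i\le1/50$.

For each height $y$, construct a random strand as follows. Choose $t_0$ uniformly in $[0,1)$. Center a bump at every abscissa $t$ for which
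$$\beta^{-1}\int_0^t(\mu_1+\mu_2)(t',y)\,dt'\in t_0+\mathbb Z,$$
and give it shape $g_i$ with probability $\mu_i/(\mu_1+\mu_2)$. The centers are at least 10 apart. (The integrand is positive except where $b_2*\chi=-1$ and $b_1*\chi=1$; the countably many $t_0$ corresponding to intervals of constancy are discarded.) Let $m$ be the integral of the law of this strand against $\beta\,dy$.

Under $m$, bumps of shape $i$ have intensity $\mu_i$. A unit disc meets at most one bump of each strand. Hence
$$\int\phi(d_\gamma(p))\,dm=\beta\int\phi+(H_1^\phi*\mu_1+H_2^\phi*\mu_2)(p).$$
Since $b_1*b_2=b_2*b_1$, it follows that, for every $p$ and every $r<1$,
$$m\{d_\gamma(p)<1\}=1,\qquad m\{d_\gamma(p)\le r\}=O(r),\qquad\int_{d_\gamma(p)<1}d_\gamma(p)\,dm=\frac12-\frac{(\psi*\chi)(p)}{200}.\tag{10}$$

Let $N=\lfloor\beta\sqrt A\rfloor$. For $1\le j\le N$, *bundle* $j$ consists of the strands with heights in $[(j-1)/\beta,j/\beta)$. It has mass one. The total length of the bundles is
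$$\beta A+\Delta_1\int_Q\mu_1+\Delta_2\int_Q\mu_2+O(\sqrt A)=A/2+O(\sqrt A).\tag{11}$$

*Step 3 (A feasible point).* We connect the bundles by two cycles of value $1/2$, as in the familiar half-integral solutions of the subtour relaxation.

For each $j$, choose vertices $L_j$ and $R_j$ with ordinates in the height interval of bundle $j$, within distance $A^{1/4}$ of the left and right sides of $Q$, respectively. They exist w.h.p. Choose two further vertices $L_0$ and $R_0$. The *core* consists of all these vertices, the root, and the irregular vertices. Define $x$ as the sum of the following:

- a path of value 1 from $L_0$ to $R_0$ through all core vertices other than the $L_j$ and $R_j$;
- the cycles $L_0L_1\cdots L_NL_0$ and $R_0R_1\cdots R_NR_0$, each of value $1/2$;
- for each $j\ge1$, the $m$-integral over bundle $j$ of the path from $L_j$ to $R_j$ through the noncore vertices of the chain.

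The first two items and the connections at the ends of the bundles can be given total length $O(M^{-2}A)$.

Assign each core vertex to itself. For any other vertex $p$, let $y_{pq}$ be the mass of the strands with $d_\gamma(p)<1$ whose chain has $q$ as its nearest vertex to $p$. Here $q$ may belong to the core. Constraints (2), (3) and (5) follow from the construction and (10).

To check (4), suppose first that $S$ contains no core vertex. Each strand assigning $p$ to a vertex of $S$ then has a path that crosses $\delta(S)$ at least twice, which is enough. Otherwise $S$ splits the core, and we claim that $x(\delta(S))\ge2$. If $S$ splits both cycles, each contributes at least 1. If it splits exactly one, it also separates some $L_j$ from $R_j$. If it splits neither, it either separates every pair $L_j,R_j$ or cuts the path from $L_0$ to $R_0$ twice.

*Step 4 (Cost).* By Lemma 3.1, (10) and (11), the cost is at most
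$$A-\frac1{200}\sum_z|\xi(\psi(\cdot-z))|+O(\lambda^2\Lambda A).$$
By the central limit theorem, $\xi(\psi)/\sigma$ tends to a centered normal variable of variance $\int\psi^2>0$ as $M\to\infty$. Each of the $\Theta(A)$ terms of this local sum therefore has mean at least a constant times $\sigma$. Since $\lambda^2\Lambda=o(\sigma)$, the result follows. ∎

## 4. LOWER BOUNDS ON THE COST

For a point $z$ and a unit vector $\tau$, let
$$\kappa_{z,\tau}(q)=\frac{|\langle\tau,z-q\rangle|}{2|z-q|}\quad\text{if }0<|z-q|<1,$$
and let $\kappa_{z,\tau}(q)=0$ otherwise. Its integral over $q$ is 1. For a polygonal curve $\Gamma$ with unit tangent $\tau(z)$, define $\omega_\Gamma(q)=\int_\Gamma\kappa_{z,\tau(z)}(q)\,dz$. Then $\int\omega_\Gamma$ is the length of $\Gamma$, and
$$\omega_\Gamma(q)=\frac12\int_0^1N_\Gamma(q,r)\,dr,\tag{12}$$
where $N_\Gamma(q,r)$ counts the crossings of $\Gamma$ with the circle of center $q$ and radius $r$.

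**Proposition 4.1.** *W.h.p., $F_{LP}\ge(1-C\sigma)A$.*

**Proof.** Let $p$ be a vertex at distance more than 1 from the root. Apply (4) to the vertices within distance $r$ of $p$, and integrate over $0<r<1$. This gives
$$\sum_q|p-q|\,y_{pq}\ge1-\sum_ex_e\,\omega_e(p).\tag{13}$$

For a cell $T$, let $Z_T$ be the supremum of $|\xi(1_S)|$ over the sets $S\in\mathcal S$ contained in $T^2$. By (6), $\mathbb EZ_T^2=O(\sigma^2)$. Give a vertex $p\in T$ the weight $w_p=1/(1+Z_T)$, except that $w_p=0$ within distance 1 of the root.

The superlevel sets of $\kappa_{z,\tau}$ belong to $\mathcal S$. Hence $\xi(\kappa_{z,\tau})\le Z_T$ for every cell $T$ within distance 1 of $z$, and so $M^{-1}\sum_pw_p\kappa_{z,\tau}(p)\le1$. Integration along an edge gives $M^{-1}\sum_pw_p\omega_e(p)\le|e|$.

Multiplying (13) by $w_p/M$ and summing, we obtain $F_{LP}\ge M^{-1}\sum_pw_p$. Finally, $1-w_p\le Z_T$ away from the root. By Cauchy–Schwarz, the local sum $M^{-1}\sum_TZ_T\,\#(\Pi\cap T)$ has mean $O(\sigma A)$. ∎

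We now consider any optimal ring. Let $\Gamma$ be its polygon, $L$ its length, and $u(q)$ the distance from $q$ to the nearest ring *vertex*. The diameter of $\Gamma$ exceeds $A^{1/4}$, since otherwise the assignment cost would contradict Proposition 3.1. Define
$$f=\min\{2,\operatorname{dist}(\cdot,\Gamma)\},\qquad D=\omega_\Gamma+f-1 .$$
A circle of radius $r\le2$ about a point with $f<r$ is crossed at least twice. Thus $\omega_\Gamma\ge(1-f)^+$ by (12), and $D\ge(f-1)^+\ge0$. Direct substitution gives
$$F^*=A+\xi_Q(f)+E,\qquad E:=\int_QD+\int_{\mathbb R^2\setminus Q}\omega_\Gamma+\frac1M\sum_{p\in V}(u-f)(p).\tag{14}$$
All three terms of $E$ are nonnegative. Let $\mathcal A(r)=|\{q\in Q:f(q)<r\}|$.

**Lemma 4.1.** *W.h.p., every optimal ring has the following properties:*

*(i) $E=O(\eta A)$;*

*(ii) $\mathcal A(r)\le2rL$ for $r\le2$, and $\int_0^1(2rL-\mathcal A(r))\,dr\le E$;*

*(iii) $A/5\le L\le2A$;*

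*(iv) only $O(\eta MA)$ vertices have $u>6/5$;*

*(v) the length of $\Gamma$ in a set $B$ is at most $|B^1|+\int_{B^1\cap Q}D+\int_{B^1\setminus Q}\omega_\Gamma$.*

**Proof.** Part (i) follows from (14), (8) and Proposition 3.1.

The identity $\int N_\Gamma(q,r)\,dq=4rL$ gives $\mathcal A(r)\le2rL$. The integral in (ii) equals $L-\int_Q(1-f)^+$, and $\omega_\Gamma-(1-f)^+\le D$. This proves (ii).

For (iii), use $A-E\le\mathcal A(2)\le4L$ and $L\le F^*$. For (iv), write $(u-1)^+\le(u-f)+(f-1)^+$ and apply (8) to $(f-1)^+$. For (v), the length in $B$ is at most $\int_{B^1}\omega_\Gamma$, and $\omega_\Gamma\le1+D$. ∎

When $D$ is small, the ring looks in most places like a family of parallel lines at spacing 2. To state this, call *wave* any function $q\mapsto\operatorname{dist}(\langle q,\nu\rangle-t,2\mathbb Z)$ with $|\nu|=1$. Given an integer $a\ge30$, a square of the grid $a\mathbb Z^2$ is *flat* if $f$ is within $a^{-4}$ of some wave throughout the square. The following deterministic result is proved in the Appendix.

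**Lemma 4.2.** *For each $a$, there exist a multiple $b$ of $a$ and numbers $R,\delta>0$ with the following property. Let $\Gamma$ be a closed polygon of diameter greater than $2R$, and let $S$ be a square of the grid $b\mathbb Z^2$. If the integral of $D$ over the disc of radius $R$ about the center of $S$ is at most $\delta$, then the proportion of nonflat $a$-squares in $S$ is at most $a^{-2}/2$.*

**Proposition 4.2.** *For every $\varepsilon>0$ and $M\ge M_0(\varepsilon)$, w.h.p. $F^*\ge(1-\varepsilon\sigma)A$.*

**Proof.** Fix $a$ and let $M$ be large in terms of $a$. We bound $\xi_Q(f)$ from below by summing over the $a$-squares $B$. Since $\xi_B(f)\ge-2|B|$, those within distance $R+2b$ of the boundary contribute at least $-O_a(\sqrt A)$. We disregard them.

Call $B$ *tame* if the length of $\Gamma$ in $B^3$ is at most $2a^2$. If $B$ is not tame, Lemma 4.1(v) gives $\int_{B^4}D\ge a^2/3$. Such squares thus have total area at most $12E$. By Lemma 2.1, their contribution is at least $-12\eta E-2M^{-5}A$. The first of these terms is absorbed by $E$ in (14).

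Let $\mathcal G$ be the class of all functions $f|_B$ arising from closed polygons of diameter greater than 4 for which $B$ is tame. Such a function depends only on $\Gamma\cap B^2$. For $t\le2$, a $t$-separated subset of $\Gamma\cap B^2$ has $O(a^2/t)$ points, because the disc of radius $t/2$ about each contains length at least $t/2$. Round a maximal such subset to the grid $t\mathbb Z^2$ and count the possibilities. This shows that, in the uniform norm,
$$\log N(t)=O(a^2t^{-1}\log(4/t))=O(a^2t^{-3/2}).$$
For the subclass $\mathcal G'$ of functions making $B$ flat, we also have $N(t)\le(Ca/t)^2$ when $t\ge2a^{-4}$.

Let $Y_B$ and $Y_B'$ be the suprema of $|\xi_B|$ over $\mathcal G$ and $\mathcal G'$. By (6),
$$\mathbb EY_B^2=O(\sigma^2a^4),\qquad\mathbb EY_B'=O(\sigma a\sqrt{\log a}).$$
The sums of $Y_B^2$ and of $Y_B'$ are local sums. Hence the tame flat squares contribute $O(\sigma A\sqrt{\log a}/a)$ in absolute value.

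By Lemma 4.1(i), only $O_a(\eta A)$ of the $b$-squares violate the hypothesis of Lemma 4.2. There are therefore at most $a^{-4}A$ nonflat squares. By Cauchy–Schwarz, the tame ones contribute at most
$$\Big(a^{-4}A\sum_BY_B^2\Big)^{1/2}=O(\sigma A/a).$$
Thus $F^*\ge A-O(\sigma A\sqrt{\log a}/a)$, and it remains to choose $a$ large. ∎

Theorem 1.2 follows from Propositions 3.1, 3.2, 4.1 and 4.2.

## 5. SIZE OF AN OPTIMAL RING

We keep the notation of Section 4 and let $k$ be the number of ring vertices. The relevant edge length and turning angle are
$$\ell=M^{-1/3}\Lambda^{-1/6},\qquad\theta_0=\ell\sqrt\Lambda,\qquad\text{so that}\quad M\ell^2\theta_0=1.$$
Since $Q$ contains about $MA$ vertices, Theorem 1.1 amounts to $k=\Theta(A/\ell)$.

Arias-Castro et al. [2] showed that a curve of bounded length and curvature can pass through order $M^{1/3}$ out of $M$ random points. Our counting argument rests on the same balance between step length and turning angle. Here, however, no curvature bound is imposed. We show that optimality creates one of order $\sqrt\Lambda$, and that it also forces the ring to visit, up to a constant factor, as many points as this bound permits.

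### Deletion of a Vertex

A ring vertex is *exceptional* if it is the root, if it is irregular, or if more than $M\ell$ vertices at distance greater than $6/5$ are assigned to it. By Lemmas 2.1 and 4.1(iv), there are $O(\eta A/\ell)$ exceptional vertices.

**Lemma 5.1.** *Let $v$ be a nonexceptional vertex of an optimal ring, with turning angle $\theta\in[0,\pi]$ and incident edges of total length $d$. Then $\theta\le C_1\sqrt\Lambda\,(d+\ell)$ for an absolute constant $C_1$.*

**Proof.** We may assume that $d\le1/4$. Let $v'$ and $v''$ be the neighbors of $v$, at distances $a\le b$. Deleting $v$ saves the length
$$\Delta=a+b-|v''-v'|\ge\frac{ab(1-\cos\theta)}{a+b}\ge\frac{a\theta^2}{\pi^2}.$$
It increases the distance of a vertex $q$ assigned to $v$ by at most
$$g(q)=\big(\min\{|q-v'|,|q-v''|\}-|q-v|\big)^+\le a .$$

Write $q=v+r\nu$ with $|\nu|=1$, and put $X=\langle\nu,v-v'\rangle/a$ and $Y=\langle\nu,v-v''\rangle/b$. Then $|X+Y|\le\theta$. By (9),
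$$g(q)\le G\big(\nu,d/(2r)\big),\qquad G(\nu,t):=\big(\min\{a(X+t),\,b(Y+t)\}\big)^+ .$$
Where $G>0$ we have $X+t\le\theta+2t$, and so $G\le a(\theta+2t)$.

We integrate $G$ over the unit circle. At $t=0$,
$$G(\nu,0)+G(-\nu,0)=\tfrac12\big(|aX|+|bY|-|aX-bY|\big).$$
Since $\int|\langle\nu,w\rangle|\,d\nu=4|w|$, this gives $\int G(\nu,0)\,d\nu=\Delta$.

Let $t\le1/4$. The derivative $\partial G/\partial t$ is nonzero in only two cases. If the first term of the minimum is active, the derivative is $a$ and $0<X+t\le\theta+2t$. If the second is active, the derivative is $b$ and $0<Y+t\le(a/b)(\theta+2t)$. These sets of directions have measures $O(\theta+t)$ and $O((a/b)(\theta+t))$. Therefore
$$\int G(\nu,t)\,d\nu\le\Delta+O\big(a(\theta t+t^2)\big).$$
Use this for $2d\le r\le6/5$, and use $g\le a$ for $r<2d$. We obtain
$$\int_{|q-v|\le6/5}g\le0.72\,\Delta+O\big(a\theta d+ad^2\log(1/d)\big).$$

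The superlevel sets $S$ of $g$ in this disc belong to $\mathcal S$, since each of the two hyperbolic regions is defined by one linear and one quadratic inequality. By (7), each contains at most $1.1M|S|+O(\Lambda^4)$ vertices. The vertices outside the disc that are assigned to $v$ add at most $\ell a(\theta+d)$ to the cost.

Put $\bar d=d+\ell$. Since $d^2\log(1/d)+\Lambda^4/M=O(\bar d^2\Lambda)$, optimality gives
$$\Delta\le0.8\,\Delta+O\big(a\theta\bar d+a\bar d^2\Lambda\big).$$
Hence $\theta^2=O(\theta\bar d+\bar d^2\Lambda)$, and the result follows. ∎

### Counting Rings

Fix a constant $K\ge1$, to be chosen later, and put $s=K\ell$. List the ring as $z_1,\dots,z_k$. From each edge $z_iz_{i+1}$ with $i<k$, starting at $z_i$, cut as many consecutive *pieces* of length $s$ as possible.

The *window* of a piece is the rectangle centered at its midpoint, of length $s/5$ along the piece and width $s^2\sqrt\Lambda/100$ across it. Its area is $K^3/(500M)$.

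**Lemma 5.2.** *There is an absolute constant $C_2$, independent of $K$, such that the following holds w.h.p. If an optimal ring has $J\ge0$ pieces whose windows are pairwise disjoint, lie in $Q$ and contain no vertex, then*
$$k+K^3J/500\le C_2A/\ell .$$

**Proof.** Consider any sequence $z_1,\dots,z_k$ of points, with steps $d_i=|z_{i+1}-z_i|$ and turning angles $\theta_i$. For $1<i<k$, put $r_i=(d_{i-1}+d_i)/\ell$ and
$$w_i=\begin{cases}e^{-r_i}&\text{if }\theta_i\le C_1\theta_0e^{r_i},\\ \theta_0&\text{otherwise,}\end{cases}\qquad\qquad W=\prod_{i<k}e^{-td_i/\ell}\prod_{1<i<k}w_i .$$
Here $t$ is the constant defined by $(2C_1+2\pi)/t^2=e^{-2}$.

For fixed step lengths, the integral of $w_i$ over the direction of step $i$ is at most $(2C_1+2\pi)\theta_0$. Integrating out the last point against $M\,dz_k$, in polar coordinates about $z_{k-1}$, thus produces a factor of at most
$$(2C_1+2\pi)M\ell^2\theta_0/t^2=e^{-2}.$$
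By induction, $M^k\int_{Q^k}W=O(nMe^{-2k})$.

Let the sequence have $N$ pieces. Give a set of $j$ pieces the value $e^{K^3j/500}$ if its windows are disjoint, lie in $Q$ and contain no vertex outside the sequence. Otherwise give it the value zero. Let $W'$ be the average value over all $2^N$ sets. For a fixed sequence, $\mathbb EW'\le1$.

The Mecke formula [11, Theorem 4.4] expresses the mean of a sum over distinct $k$-tuples of $V$ as $M^k$ times the integral of the mean summand, with the tuple added to the process. Hence the sum of $e^kWW'$ over all $k\ge3$ and all sequences of distinct vertices has mean $O(nM)$. W.h.p. every term is at most $n^3$. For our ring, this implies
$$k+K^3J/500\le\log(1/W)+N\log2+3\log n .$$

By Lemma 5.1, $w_i=e^{-r_i}$ at every nonexceptional vertex. Consequently
$$\log(1/W)\le(t+2)L/\ell+O(\Lambda\eta A/\ell)=O(A/\ell).$$
Also $N\le L/\ell\le2A/\ell$, which completes the proof. ∎

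Taking $J=0$ gives $k\le C_2A/\ell$, the upper bound of Theorem 1.1.

### Insertion of a Vertex

Put $\rho=M^{-1/9}$. Let $z$ be interior to an edge with unit normal $\nu$. We call $z$ *clear* if it lies on no other edge and both points $z\pm\rho\nu$ belong to $Q$ and are at distance $\rho$ from $\Gamma$. A piece is *clean* if its midpoint is regular and its first and last tenths each contain a clear point.

**Lemma 5.3.** *W.h.p., in every optimal ring, the pieces that are not clean have total length $O(M^{-0.01}A)$.*

**Proof.** By Lemma 5.1 and the upper bound on $k$, the sum $\Phi$ of all turning angles is $O((\sqrt\Lambda+\eta/\ell)A)$. Let $L'$ be the length of the set of points of $\Gamma$ that are not clear. Almost surely, only finitely many points lie on two edges.

Classify the points counted by $\mathcal A(r)$ according to a nearest point on $\Gamma$. Those for which it is a vertex lie in sectors of total area $r^2\Phi/2$. The others lie on normals to the edges. At a point that is not clear, one of the two normals contributes a length of at most $\rho$. Hence, for $2\rho\le r\le3\rho$,
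$$\mathcal A(r)\le2rL-\rho L'+r^2\Phi/2 .$$
Integrating over this range and using Lemma 4.1(i) and (ii), we get
$$L'=O(\eta A/\rho^2+\rho\Phi)=O(M^{-0.01}A).$$

The pieces lacking one of the required clear points have total length at most $10L'$. Those with an irregular midpoint have total length $O(\eta A)$, by Lemmas 2.1 and 4.1(v). ∎

**Lemma 5.4.** *If $M$ is large in terms of $K$, the windows of the clean pieces of an optimal ring are pairwise disjoint, lie in $Q$, and contain no vertex.*

**Proof.** Choose coordinates in which a clean piece is $[-s/2,s/2]\times\{0\}$. It has clear points at abscissas $t_1\le-2s/5$ and $t_2\ge2s/5$. The rectangle $B=[t_1,t_2]\times[-\rho,\rho]$ lies in $Q$ by convexity.

The four open discs of radius $\rho$ centered at the corners of $B$ miss $\Gamma$. They cover the boundary of $B$, except for the two clear points. The path formed by the other edges of the ring has its ends outside $B$ and avoids this boundary. Thus $\Gamma\cap B=[t_1,t_2]\times\{0\}$.

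The window has half-width $h=s^2\sqrt\Lambda/200\le s/10$. Each of its points therefore has a unique nearest point on $\Gamma$, which lies in the middle fifth of the piece. This proves disjointness.

Let $q=(t,y)$ with $|t|\le s/10$ and $s\le y\le\rho/3$. We claim that
$$u(q)^2\ge y^2+0.09s^2.\tag{15}$$
Suppose that $(t'-t)^2+(y'-y)^2<y^2+0.09s^2$. If $t_1\le t'\le t_2$, then $(t',y')\in B$. If $t'>t_2$, then $(t'-t)^2\ge(t'-t_2)^2+0.09s^2$, and so $(t'-t_2)^2+y'^2<2yy'$. The point then lies in the disc centered at $(t_2,\rho)$. The case $t'<t_1$ is symmetric. In no case is $(t',y')$ a ring vertex, which proves (15).

Now suppose that the window contains a vertex $w$. By symmetry, assume that its ordinate is nonnegative. Insert $w$ in the edge containing the piece. Both ends of this edge are at least $2s/5$ from the projection of $w$, so the length increases by at most
$$\frac{5h^2}{2s}=\frac{s^3\Lambda}{16000}.$$

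For $q$ as above, $|q-w|^2\le y^2+0.04s^2$. By (15), its assignment distance falls by at least $s^2/(50y)$. Consider the rectangles
$$[-s/10,s/10]\times[2^js,2^{j+1}s),\qquad j\ge0,\quad2^{j+1}s\le\rho/3 .$$
There are at least $\Lambda/4$ of them. By (7), each contains at least half its expected number of vertices, and therefore lowers the cost by at least $s^3/1000$. The total saving is at least $s^3\Lambda/4000$, which contradicts optimality. ∎

**Proof of Theorem 1.1.** Only the lower bound remains. By Lemmas 5.2 and 5.4, the clean pieces have total length at most $500C_2A/K^2$. Choose $K$ so that this is at most $A/20$. By Lemma 5.3, all pieces together then have length at most $A/10$ when $M$ is large.

The closing edge $z_kz_1$ has length at most $\sqrt{2A}$. Every other edge has a length less than $s$ outside its pieces. Since $L\ge A/5$, we obtain $kK\ell\ge A/11$. Hence $k=\Theta(A/\ell)$, and
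$$p^*=\Theta\big(1/(M\ell)\big)=\Theta\big(M^{-2/3}\Lambda^{1/6}\big).\qquad∎$$

## 6. CONCLUSIONS

For uniform planar instances with a large fixed cost ratio, we have determined the order of the number of hubs in an optimal ring and the order of the integrality gap of relaxation (1)–(5).

The proofs require very large $M$, so they make no numerical prediction for the instances of [10]. The averages reported there for $M=1$, $7/3$ and $9$ nevertheless give $p^*M^{2/3}\approx0.79$, $0.83$ and $0.74$.

Our upper bound on the gap remains valid when any valid inequalities are added. The lower bound is claimed for (1)–(5) only. We also leave open whether the constants in the two $\Theta$-estimates can be replaced by limits.

## APPENDIX

**Proof of Lemma 4.2.** Consider closed polygons $\Gamma_j$ whose diameters tend to infinity, and suppose that the integral of $D_j$ over the disc of radius $j$ about the origin tends to zero. Along a subsequence, $f_j$ converges locally uniformly to a function $f$. Since $(f_j-1)^+\le D_j$, we have $f\le1$, and $f$ is the distance to the closed set $\Gamma=\{f=0\}$. We first describe all such limits.

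*Step 1 (Short arcs).* Fix concentric discs of radii $r<r'<1$. For large $j$, at most one of the arcs of $\Gamma_j$ in the larger disc meets the smaller one. Otherwise, put $t=(r'-r)/4$. Every circle with center within $t$ of the common center and with radius in $(r+t,r'-t)$ would be crossed four times. By (12), $D_j\ge2t$ on a fixed disc, a contradiction.

Let $y,y'\in\Gamma$ with $|y-y'|<2$. Their *lens* is the intersection of the two closed unit discs whose boundaries pass through both points. It is $\{y\}$ if $y=y'$. Points of $\Gamma_j$ converging to $y$ and $y'$ divide $\Gamma_j$ into two arcs. One has large diameter. The other, the *short arc*, eventually lies in every open disc of radius less than 1 containing $y$ and $y'$. Its limit points therefore lie in the lens. This has three consequences.

(a) The points $y$ and $y'$ are joined by a connected subset of $\Gamma$ inside their lens, namely a Hausdorff limit of short arcs.

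(b) No three points of $\Gamma$ lie on a circle of radius less than 1. Indeed, their approximations would lie on one short arc, so one of the three would be in the lens of the other two. That lens meets the circle only at its tips.

(c) For $y\in\Gamma$ and $0<t<1/2$, there are points $y^\pm\in\Gamma$ at distance $t$ from $y$ such that the angle $y^-yy^+$ is at least $\pi/2$. To see this, follow $\Gamma_j$ in both directions from an approximation of $y$ until distance $t$ is first reached. In the limit, $y$ belongs to the lens of $y^-$ and $y^+$, and hence to the disc with diameter $y^-y^+$.

*Step 2 (Normal segments).* Property (b) is the three-point radius condition of Gonzalez and Maddocks [8]. By the law of sines, it gives $\sin\angle y'yy''\le|y'-y''|/2$ for distinct points of $\Gamma$. The lines $yy'$ therefore converge to a tangent line as $y'\to y$. The same inequality, in the limit, shows that both open unit discs tangent to this line at $y$ miss $\Gamma$.

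Let $I_y$ be the normal segment of length 2 centered at $y$. On $I_y$ we have $f(q)=|q-y|$, and each interior point of $I_y$ has $y$ as its only nearest point. By (c), $\Gamma$ approaches $y$ from both tangent directions. Thus any point with nearest point $y$ lies on $I_y$, and these segments cover the plane.

Let $f(q)=1$, and let $N(q)$ be the set of nearest points of $q$. Since $q$ maximizes $f$, the set $N(q)$ is not contained in an open half-circle. If $y,y'\in N(q)$ are not antipodal, their lens lies in the closed unit disc about $q$. By (a), $N(q)$ then contains the shorter circular arc between them. Hence $N(q)$ either is an antipodal pair or contains a half-circle. In the second case, call $q$ a *focus*.

It follows that the segments $I_y$ join into straight *normals*, which can end only at foci. Distinct normals meet only at foci. Along a normal, $f$ is the distance to an arithmetic progression of step 2.

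*Step 3 (At most two foci).* Associate with each focus one half-circle of nearest points, together with the corresponding open unit half-disc and open half-plane. A point of the half-disc determines its nearest point, and hence the focus. The half-discs are therefore disjoint, and there are countably many foci. Thus each focus emits an unbounded normal in all but countably many directions of its half-plane.

Suppose that the half-planes of two foci $q\ne q'$ intersect. Choose an unbounded normal from $q$ that meets the intersection and whose line avoids $q'$. It is seen from $q'$ under an interval of directions of the half-plane of $q'$. Some unbounded normal from $q'$ therefore crosses it, which is impossible. The half-planes are thus pairwise disjoint, so there are at most two foci.

*Step 4 (Flatness).* Put $R_0=2a^6$, and consider a disc of radius $a$ at distance more than $R_0$ from the foci. The normals through its points extend a distance $R_0$ in both directions without crossing. The angle between any of them and the normal through the center therefore has sine at most $a/R_0$. The gradient of $f$ is almost everywhere parallel to the normals. Hence, on this disc, $f$ is within $a^2/R_0=a^{-4}/2$ of the wave that agrees with it along the central normal.

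Choose a multiple $b$ of $a$ so large that, for any two points, at most a proportion $a^{-2}/2$ of the $a$-squares of a $b$-square come within $R_0+2a$ of one of them. Suppose that no $R$ and $\delta$ satisfy the lemma for this $b$. Take counterexamples with $R=j$ and $\delta=1/j$, translated so that the $b$-square is centered at the origin, and pass to a limit $f$ as above. For large $j$, we have $|f_j-f|<a^{-4}/2$ on this square. All but a proportion $a^{-2}/2$ of its $a$-squares are then flat for $f_j$, a contradiction. ∎
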